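\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Truncated Cauchy Combination Test: a Simple Proof of the Cauchy Tail
with Arbitrary Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Xu and Gao showed that the truncated Cauchy combination test (TCCT)
statistic has an asymptotically standard Cauchy tail for any fixed number of
pairwise bivariate normal test statistics. We give a simpler, self-contained
proof, valid for all weights and all correlations, including perfect ones. The
ratio of the two tails is exactly a sum of conditional probabilities, one for
each test, and by Slutsky's lemma each converges to the weight of its test. The
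proof needs no Bonferroni inequality, no perturbed threshold and no estimate of
the normal tail. We also show that their second theorem, on a growing number of
tests, is false as stated. We prove it under the correlation conditions of Liu
and Xie, to whom its proof defers, and extend it to every polynomial growth rate.
\end{abstract}

\section{Introduction}

How to turn several p-values into one is an old problem in statistics. The rules
of \citet{fisher32} and \citet{tippett31} are exact for independent tests, but
their null distributions change under dependence. \citet{liu20} introduced the
Cauchy combination test (CCT), which averages Cauchy transforms of the p-values.
They proved that the average has an asymptotically standard Cauchy tail whenever
the underlying z-scores are pairwise bivariate normal. Since one p-value near 1
can cancel the evidence from all the others, \citet{chen25} dropped the negative
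terms. Their main theorem says that the resulting truncated Cauchy combination
test (TCCT) has the same tail.

The proofs of such results known to us are of two kinds. The first bounds the
tail of the sum from above and from below by sums of marginal tails, and then
shows that the bounds meet. This is the method of \citet{liu20} and
\citet{chen25}; see also \citet{fang23}, \citet{long23}, \citet{gui23} and
\citet{yang26}. Its shortest form combines the argument of
\citet[Lemma 2.1]{davis96}, later extended by \citet{chenyuen09}, with the tail
independence of the bivariate normal law \citep{sibuya60}. The second kind uses
the theory of multivariate regular variation \citep{chakraborty25,gui25}. It
covers more types of dependence, at the price of more machinery.

In this paper, we replace the two bounds by one identity. An average can exceed
$t$ only if its largest entry does. The TCCT tail divided by the Cauchy tail is
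therefore a sum of $d$ conditional probabilities, and the $i$th of them tends to
the weight $w_i$. The theorem follows because the weights sum to 1.

The ingredients have precedents. \citet{asmussen06} split a heavy-tailed sum
according to its largest term, in order to simulate independent sums. Closest to
our argument are \citet{basrak09} and \citet{segers20}, who recover the joint tail
of a vector from its limit laws given one large coordinate. Our contribution is to
arrange these ideas into a direct proof of the TCCT theorem that needs none of the
surrounding theory.

\citet{chen25} also state that the approximation holds for $d=t^\alpha$ tests,
$0<\alpha<1/2$, with no condition on the correlations. We give a counterexample
to that statement for every such $\alpha$, and prove a corrected version.

Section 2 states the results and explains the idea. Section 3 compares the proof
with earlier ones, and Section 4 discusses what remains open. The complete proof
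of the main theorem consists of the first two proofs in Appendix A.

\section{Truncated Cauchy Combination Test (TCCT) Theory}

\subsection{Main theory}

Let $\boldsymbol X=(X_1,\dots,X_d)^T$. The \emph{bivariate normal assumption} is
that each $X_i$ is $N(0,1)$ and each pair $(X_i,X_j)$ is bivariate normal, with
correlation $\sigma_{ij}\in[-1,1]$. Joint normality of $\boldsymbol X$ is not
required. Write $\Phi$ and $\phi$ for the standard normal distribution function
and density, and $I(\cdot)$ for an indicator. The p-values
$p_i=2\{1-\Phi(|X_i|)\}$ are uniform on $(0,1)$. Put
\[
h(x)=\tan[\{2\Phi(|x|)-3/2\}\pi],\qquad f(x)=\max\{h(x),0\},\qquad Y_i=f(X_i),
\]
so that $h(X_i)=\cot(\pi p_i)$. For weights $w_i\ge0$ with sum 1, the TCCT
statistic is
\[
T=T(\boldsymbol X)=\sum_{i=1}^d w_iY_i .
\]
Let $W_0$ be standard Cauchy, and for $t>0$ let $G(t)=P(W_0>t)=\arctan(1/t)/\pi$.
By definition,
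\[
\{Y_i>t\}=\{p_i<G(t)\}=\{|X_i|>x_t\},\qquad x_t=\Phi^{-1}\{1-G(t)/2\}.
\]
Hence $P(Y_i>t)=G(t)$, and as $t\to+\infty$,
\begin{equation}\label{basic}
G(t)\sim\frac1{\pi t},\qquad x_t\to+\infty .
\end{equation}

We first record the one consequence of bivariate normality that the main theorem
needs. The conclusion is due to \citet{sibuya60}, and related explicit bounds are
in \citet{willink04}. We prove it by a symmetry argument.

\begin{lemma}\label{pair}
If $|\sigma_{ij}|<1$, then $P(Y_i>t,\,Y_j>t)=o\{G(t)\}$ as $t\to+\infty$.
\end{lemma}

The main theorem is Theorem 1 of \citet{chen25}, with no added hypothesis.

\begin{theorem}\label{main}
Fix $d$, the weights, and a vector $\boldsymbol X$ satisfying the bivariate normal
assumption. Then
\begin{equation}\label{limit}
\lim_{t\to+\infty}\frac{P(T(\boldsymbol X)>t)}{P(W_0>t)}=1 .
\end{equation}
\end{theorem}

We next let the number of tests grow. Theorem 2 of \citet{chen25} asserts
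\eqref{limit} for $d=t^\alpha$, $0<\alpha<1/2$, under the bivariate normal
assumption alone. This fails even for equal weights and jointly normal statistics
with a fixed common correlation.

\begin{proposition}\label{counter}
Let $\alpha>0$ and $1/(1+\alpha)<\rho<1$. Let $\boldsymbol X$ be jointly normal
with $N(0,1)$ margins and $\sigma_{ij}=\rho$ for $i\ne j$. With $w_i=1/d$ and
$t=d^{1/\alpha}$,
\[
\liminf_{d\to\infty}\frac{P(T(\boldsymbol X)>t)}{P(W_0>t)}\ge\frac1\rho>1 .
\]
\end{proposition}

For example, $\alpha=0.4$ and $\rho=0.8$ give a lower limit of at least $1.25$.
The proof of Theorem 2 in \citet{chen25} defers to \citet{liu20}, whose
high-dimensional theorem has two further conditions. The $|\sigma_{ij}|$ must stay
away from 1, and the largest eigenvalue of $\Sigma=(\sigma_{ij})$ must stay
bounded. The next theorem covers that setting, for every $\alpha>0$.

\begin{theorem}\label{growing}
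Fix $\alpha>0$, $K\ge0$, $0\le\sigma_{\max}<1$ and $0\le r<1/(1+2\alpha)$. Let
$d\le t^\alpha$, and allow $d$, the weights and $\boldsymbol X$ to depend on $t$.
Suppose that the bivariate normal assumption holds and that
\begin{enumerate}
\item[(a)] $|\sigma_{ij}|\le\sigma_{\max}$ for all $i\ne j$;
\item[(b)] for each $i$, at most $K$ indices $j\ne i$ have $|\sigma_{ij}|>r$.
\end{enumerate}
Then \eqref{limit} holds. In particular, it holds if (b) is replaced by
$\lambda_{\max}(\Sigma)\le C_0$ for a constant $C_0$.
\end{theorem}

Appendix A proves Lemma \ref{pair} and both theorems. Appendix C proves
Proposition \ref{counter}.

\subsection{Intuitions behind the proof}

Both probabilities in \eqref{limit} tend to zero, so a direct approach must show
that every error is $o(1/t)$. But the denominator is exactly $P(Y_i>t)$, for every
$i$. Dividing by it is the same as conditioning on test $i$ being significant at
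level $G(t)$. Also, TCCT can reject at that level only if the test with the
smallest p-value does. So we may split the rejection event according to which
p-value is smallest, and condition on that test being significant, with no error
at all.

After conditioning, the problem is one of ordinary convergence in distribution.
The rescaled p-value $U=p_i/G(t)$ is again uniform, and $Y_i/t$ is close to $1/U$.
The other scores are negligible compared with $t$. Thus TCCT rejects essentially
when $U<w_i$, which has probability $w_i$.

The splitting uses only that the statistic is at most $\max_iY_i$. It therefore
applies unchanged to the two other statistics considered by \citet{chen25},
\[
T_{CCT}=\sum_{i=1}^dw_ih(X_i)\qquad\text{and}\qquad T_{\min}=\max_ih(X_i)/d .
\]
Appendix B deduces the following, whose first part is Theorem 1 of \citet{liu20}.

\begin{corollary}\label{others}
In the setting of Theorem \ref{main}, \eqref{limit} also holds for $T_{CCT}$. If
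$|\sigma_{ij}|<1$ for all $i\ne j$, it holds for $T_{\min}$ too.
\end{corollary}

\section{Comparison with Earlier Proofs}

\citet{chen25} choose $\delta_t\to0$ with $t\delta_t\to+\infty$, cut the rejection
event at the thresholds $(1\pm\delta_t)t/w_i$, and apply the Bonferroni
inequalities. They then take four probability estimates from \citet{liu20}. The
joint exceedance estimate that they prove themselves, in their Web Appendix B,
uses a further splitting and upper and lower bounds on the normal tail. From this
argument we keep only the regression residual $X_j-\sigma_{ij}X_i$.

The shortest earlier route we know is the argument of \citet{davis96}. In our
notation it rests on two inequalities, for $0<\delta<1$:
\begin{align*}
P(T>t)&\ge\sum_iP(w_iY_i>t)-\sum_{i<j}P(Y_i>t,\,Y_j>t),\\
P(T>t)&\le\sum_iP\{w_iY_i>(1-\delta)t\}+\sum_{i<j}P(Y_i>\delta t,\,Y_j>\delta t).
\end{align*}
The first comes from nonnegativity and inclusion--exclusion, and the second from a
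separate case analysis. One then estimates the four sums, using Sibuya's theorem,
and lets $t\to+\infty$ and afterwards $\delta\to0$.

That route is already short, so the gain over it is smaller than the gain over the
original proof. It is a gain in three respects.
\begin{enumerate}
\item One equality, which follows from ``an average is at most the maximum'',
replaces both inequalities. There are no correction sums.
\item One limit in distribution replaces the iterated limit. The only limit
theorem used is Slutsky's lemma, which assumes nothing about tails or dependence.
\item The Gaussian input is proved in one display, without evaluating or bounding
any normal integral.
\end{enumerate}

\section{Discussion}

For fixed $d$, the weight $w_i$ is the limiting share of the type I error due to
test $i$, once perfectly correlated tests are merged. After that merging,
normality is used only in Lemma \ref{pair}. The proof of Theorem \ref{main}
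therefore applies to any uniform p-values that satisfy the conclusion of the lemma.

For growing $d$, many correlated scores can together exceed the threshold although
no single weighted score does. Proposition \ref{counter} shows that this can
inflate the type I error by a constant factor at arbitrarily small levels. Suppose
$d=t^\alpha$ and we know only that $|\sigma_{ij}|\le r<1$ for $i\ne j$. Then
\eqref{limit} holds if $r<1/(1+2\alpha)$ and can fail if $r>1/(1+\alpha)$. We have
not settled the range in between.

\begin{thebibliography}{99}

\bibitem[Asmussen and Kroese(2006)]{asmussen06}
Asmussen, S. and Kroese, D. P. (2006). Improved algorithms for rare event
simulation with heavy tails. \emph{Advances in Applied Probability} \textbf{38},
545--558.

\bibitem[Basrak and Segers(2009)]{basrak09}
Basrak, B. and Segers, J. (2009). Regularly varying multivariate time series.
\emph{Stochastic Processes and their Applications} \textbf{119}, 1055--1080.

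\bibitem[Chakraborty et al.(2025)]{chakraborty25}
Chakraborty, P., Guo, F. R., Shedden, K. and Stoev, S. (2025). On the universal
calibration of heavy-tailed combination tests. arXiv:2509.12066.

\bibitem[Chen et al.(2025)]{chen25}
Chen, B., Xu, W. and Gao, X. (2025). Truncated Cauchy combination test: a robust
and powerful p-value combination method with arbitrary correlations.
arXiv:2506.12489.

\bibitem[Chen and Yuen(2009)]{chenyuen09}
Chen, Y. and Yuen, K. C. (2009). Sums of pairwise quasi-asymptotically independent
random variables with consistent variation. \emph{Stochastic Models} \textbf{25},
76--89.

\bibitem[Davis and Resnick(1996)]{davis96}
Davis, R. A. and Resnick, S. I. (1996). Limit theory for bilinear processes with
heavy-tailed noise. \emph{Annals of Applied Probability} \textbf{6}, 1191--1210.

\bibitem[Fang et al.(2023)]{fang23}
Fang, Y., Chang, C., Park, Y. and Tseng, G. C. (2023). Heavy-tailed distribution
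for combining dependent p-values with asymptotic robustness. \emph{Statistica
Sinica} \textbf{33}, 1115--1142.

\bibitem[Fisher(1932)]{fisher32}
Fisher, R. A. (1932). \emph{Statistical Methods for Research Workers}, 4th edition.
Oliver and Boyd.

\bibitem[Gui et al.(2023)]{gui23}
Gui, L., Jiang, Y. and Wang, J. (2023). Aggregating dependent signals with
heavy-tailed combination tests. arXiv:2310.20460.

\bibitem[Gui et al.(2025)]{gui25}
Gui, L., Mao, T., Wang, J. and Wang, R. (2025). Validity and power of heavy-tailed
combination tests under asymptotic dependence. arXiv:2508.05818.

\bibitem[Liu and Xie(2020)]{liu20}
Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic
p-value calculation under arbitrary dependency structures. \emph{Journal of the
American Statistical Association} \textbf{115}, 393--402.

\bibitem[Long et al.(2023)]{long23}
Long, M., Li, Z., Zhang, W. and Li, Q. (2023). The Cauchy combination test under
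arbitrary dependence structures. \emph{The American Statistician} \textbf{77},
134--142.

\bibitem[Nelson(1973)]{nelson73}
Nelson, E. (1973). The free Markoff field. \emph{Journal of Functional Analysis}
\textbf{12}, 211--227.

\bibitem[Ota(2026)]{ota26}
Ota, H. (2026). Fixed-level calibration of the Cauchy combination test.
arXiv:2603.22668.

\bibitem[Segers(2020)]{segers20}
Segers, J. (2020). One- versus multi-component regular variation and extremes of
Markov trees. \emph{Advances in Applied Probability} \textbf{52}, 855--878.

\bibitem[Sibuya(1960)]{sibuya60}
Sibuya, M. (1960). Bivariate extreme statistics, I. \emph{Annals of the Institute
of Statistical Mathematics} \textbf{11}, 195--210.

\bibitem[Tippett(1931)]{tippett31}
Tippett, L. H. C. (1931). \emph{The Methods of Statistics}. Williams and Norgate.

\bibitem[Willink(2004)]{willink04}
Willink, R. (2004). Bounds on the bivariate normal distribution function.
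\emph{Communications in Statistics -- Theory and Methods} \textbf{33}, 2281--2297.

\bibitem[Yang and Xue(2026)]{yang26}
Yang, H. and Xue, L. (2026). Asymptotic theory for combining dependent p-values for
global hypothesis testing. arXiv:2609.30744.

\end{thebibliography}

\section*{Appendix A: Proofs of Lemma and Theorems}

\subsection*{Proof of Lemma \ref{pair}}
\begin{proof}
The residual $Z=X_j-\sigma_{ij}X_i$ is independent of $X_i$. If
$|X_j|\ge|X_i|>x_t$, then $|Z|>(1-|\sigma_{ij}|)x_t$. Since $(X_i,X_j)$ and
$(X_j,X_i)$ have the same law,
\[
P(Y_i>t,\,Y_j>t)\le2P(|X_j|\ge|X_i|>x_t)\le2G(t)\,P\{|Z|>(1-|\sigma_{ij}|)x_t\}.
\]
The last probability tends to 0 because $x_t\to+\infty$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}
\begin{proof}
If $|\sigma_{ij}|=1$, then $|X_i|=|X_j|$ almost surely, so we can merge the two
tests and add their weights. Thus assume $|\sigma_{ij}|<1$ for all $i\ne j$.

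Let $J$ be the first index at which $Y_1,\dots,Y_d$ attain their maximum. Since
$T\le Y_J$, the event $\{T>t,\,J=i\}$ is contained in $\{Y_i>t\}$, which has
probability $G(t)$. Hence, for every $t>0$,
\begin{equation}\label{identity}
\frac{P(T>t)}{P(W_0>t)}=\sum_{i=1}^dP(T>t,\,J=i\mid Y_i>t).
\end{equation}
Fix $i$. For $y\ge1$, $0<\varepsilon\le1$ and $j\ne i$, \eqref{basic} and Lemma
\ref{pair} give
\[
P(Y_i>yt\mid Y_i>t)=\frac{G(yt)}{G(t)}\to\frac1y,\qquad
P(Y_j>\varepsilon t\mid Y_i>t)\le
\frac{P(Y_i>\varepsilon t,\,Y_j>\varepsilon t)}{G(t)}\to0 .
\]
So, given $Y_i>t$, the variable $Y_i/t$ converges in law to $1/U$ with $U$ uniform
on $(0,1)$, and every other $Y_j/t$ tends to 0 in probability. In particular $J=i$
with conditional probability tending to 1. By Slutsky's lemma, $T/t$ converges in
conditional law to $w_i/U$, which has no atom at 1. The $i$th term of
\eqref{identity} therefore tends to $P(w_i/U>1)=w_i$, and $\sum_iw_i=1$.
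\end{proof}

\subsection*{Proof of Theorem \ref{growing}}

When $d$ grows, termwise limits in \eqref{identity} are not enough. We use a
variant of the two inequalities in Section 3, with one remainder for both. The
moment bound \eqref{moment} below is an elementary substitute for Gaussian
hypercontractivity \citep{nelson73}.

\begin{proof}
Put $V_i=\min(w_iY_i/t,1)$ and $Q=\sum_{i\ne j}V_iV_j$, summed over ordered pairs.
For $0<\delta<1$,
\begin{equation}\label{sandwich}
\sum_iI(w_iY_i>t)-Q\le I(T>t)\le\sum_iI\{w_iY_i>(1-\delta)t\}+Q/\delta .
\end{equation}
For the left inequality, let $N=\sum_iI(w_iY_i>t)$. Then $Q\ge N(N-1)$, so
$N-Q\le I(N\ge1)\le I(T>t)$. For the right one, suppose $T>t$ and every
$w_iY_i\le(1-\delta)t$. Then $\sum_iV_i>1$ and $\sum_{j\ne i}V_j>\delta$ for each
$i$, so $Q>\delta$.

For fixed $c>0$, each threshold $ct/w_i$ is at least $ct$. Thus \eqref{basic}
gives, uniformly in $d$ and the weights,
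\[
\sum_iP(w_iY_i>ct)=\sum_{i:\,w_i>0}G(ct/w_i)\sim\frac{1}{\pi ct}\sim\frac{G(t)}c .
\]
It now suffices to show $E(Q)=o(1/t)$. Indeed, taking expectations in
\eqref{sandwich} then puts all limit points of the ratio in \eqref{limit} in
$[1,1/(1-\delta)]$, and $\delta$ is arbitrary.

We claim that for $0\le b<1$ and $0<s<1/(1+b)$ there is a finite $C(b,s)$ such that
\begin{equation}\label{moment}
E\{(Y_iY_j)^s\}\le C(b,s)\qquad\text{whenever }|\sigma_{ij}|\le b .
\end{equation}
Since $\cot u\le1/u$ on $(0,\pi)$ and $1-\Phi(|x|)\ge\phi(|x|+1)$, we have
$f(x)\le\exp\{(|x|+1)^2/2\}$. Since
$x^2-2\sigma_{ij}xy+y^2\ge(1-|\sigma_{ij}|)(x^2+y^2)$, the density of $(X_i,X_j)$
is at most
\[
\frac1{2\pi\sqrt{1-b^2}}\exp\Big\{-\frac{x^2+y^2}{2(1+b)}\Big\}.
\]
The product of this bound with $\{f(x)f(y)\}^s$ is integrable when $s<1/(1+b)$,
which proves \eqref{moment}. As $s<1$, we have $V_i\le(w_iY_i/t)^s$, and so
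\begin{equation}\label{cross}
E(V_iV_j)\le C(b,s)\,(w_iw_j)^s\,t^{-2s}\qquad\text{whenever }|\sigma_{ij}|\le b .
\end{equation}

For the pairs with $|\sigma_{ij}|\le r$, apply \eqref{cross} with $b=r$ and
\[
\frac{1+2\alpha}{2+2\alpha}<s<\frac1{1+r}.
\]
Such an $s$ exists because $r<1/(1+2\alpha)$. By concavity,
$\sum_iw_i^s\le d^{1-s}$. These pairs therefore contribute at most
$C(r,s)\,t^{2\alpha(1-s)-2s}=o(1/t)$ to $E(Q)$.

For the other pairs, apply \eqref{cross} with $b=\sigma_{\max}$ and an exponent
$s'$ satisfying $1/2<s'<1/(1+\sigma_{\max})$. Then
$(w_iw_j)^{s'}\le(w_i+w_j)/2$. By (b), these pairs contribute at most
$C(\sigma_{\max},s')\,K\,t^{-2s'}=o(1/t)$. This proves \eqref{limit}.

Finally, if $\lambda_{\max}(\Sigma)\le C_0$, then
$\sum_j\sigma_{ij}^2=(\Sigma^2)_{ii}\le C_0\Sigma_{ii}=C_0$. So (b) holds with any
$0<r<1/(1+2\alpha)$ and $K=C_0/r^2$.
\end{proof}

\section*{Appendix B: Theoretical property of $T_{CCT}$ and $T_{\min}$}

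\begin{proof}[Proof of Corollary \ref{others}]
Merging perfectly correlated tests does not change $T_{CCT}$, so in both cases we
may assume $|\sigma_{ij}|<1$ for $i\ne j$. Both statistics are at most $Y_J$, so
\eqref{identity} holds for them. Condition on $Y_i>t$ and use the limits found in
the proof of Theorem \ref{main}.

On this event $T_{\min}/t=\max_jY_j/(dt)$, which converges in law to $1/(dU)$. Each
of the $d$ terms in \eqref{identity} then tends to $1/d$.

For $T_{CCT}$, let $j\ne i$ and $\varepsilon>0$. The event
$\{h(X_j)<-\varepsilon t\}$ has the form $\{|X_j|<\eta_t\}$ with $\eta_t\to0$. Its
conditional probability tends to 0, because the density of $X_j$ given $X_i$ is at
most $\{2\pi(1-\sigma_{ij}^2)\}^{-1/2}$. Together with $Y_j/t\to0$, this gives
$h(X_j)/t\to0$ in conditional probability. Hence $T_{CCT}/t$ converges in
conditional law to $w_i/U$, and the $i$th term tends to $w_i$.
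\end{proof}

\section*{Appendix C: A counterexample with a growing number of tests}

We condition on the common factor of the equicorrelated model. \citet{ota26} does
the same to study CCT with one-sided p-values at a fixed level; here the level
tends to zero. We use the standard Mills ratio asymptotic
$1-\Phi(x)\sim\phi(x)/x$, which gives
\begin{equation}\label{mills}
f(x)\sim\frac{x}{2\pi\phi(x)},\qquad\log f(x)\sim\frac{x^2}2\qquad(x\to+\infty).
\end{equation}

\begin{proof}[Proof of Proposition \ref{counter}]
Write $X_i=\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi_i$, where $Z,\xi_1,\xi_2,\dots$ are
independent $N(0,1)$ variables. Fix $\rho<a<b$ and let
\[
S_t=\{z>0:at<f(z)\le bt\},\qquad A_z=\{x:|z-\sqrt\rho\,x|\le\sqrt z\}.
\]
All limits below are as $t=d^{1/\alpha}\to+\infty$, uniformly in $z\in S_t$ and
$x\in A_z$. By \eqref{mills}, $z^2/2\sim\log t$. Hence $x\sim z/\sqrt\rho$ and
$f(x)=t^{1/\rho+o(1)}$.

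Given $Z=z$, the variable
\[
T'=\frac1d\sum_{i=1}^df(X_i)I(X_i\in A_z)\le T
\]
is an average of independent, identically distributed terms. Let $g$ be the
$N(0,1-\rho)$ density. The pair $(X_1,Z)$ is standard bivariate normal with
correlation $\sqrt\rho$, so its density is $\phi(x)g(z-\sqrt\rho\,x)$. By
\eqref{mills},
\begin{align*}
m(z):=E(T'\mid Z=z)
&=\frac1{\phi(z)}\int_{A_z}f(x)\phi(x)\,g(z-\sqrt\rho\,x)\,dx\\
&\sim\frac1{\phi(z)}\cdot\frac{z}{2\pi\sqrt\rho}\cdot\frac1{\sqrt\rho}
\int_{-\sqrt z}^{\sqrt z}g(u)\,du\;\sim\;\frac{f(z)}\rho .
\end{align*}
Thus $m(z)\ge\{a/\rho+o(1)\}t$, where $a/\rho>1$. Bounding the second moment of
each term by its supremum times its mean gives
\[
\frac{\operatorname{Var}(T'\mid Z=z)}{m(z)^2}
\le\frac{\sup_{x\in A_z}f(x)}{d\,m(z)}\le t^{1/\rho-\alpha-1+o(1)}\to0,
\]
because $1/\rho<1+\alpha$. By Chebyshev's inequality, $P(T>t\mid Z=z)\to1$
uniformly on $S_t$. Since $f$ is even and the $\xi_i$ are symmetric, the same holds
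on $-S_t$. Therefore
\[
P(T>t)\ge\{1-o(1)\}\,P\{at<f(Z)\le bt\}=\{1-o(1)\}\{G(at)-G(bt)\}.
\]
After division by $G(t)$, the lower limit is at least $1/a-1/b$. Letting
$a\downarrow\rho$ and $b\to+\infty$ completes the proof.
\end{proof}

\end{document}
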